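# Cumulative Value of Information under Imprecise Probabilities: Research Spending and the Perfect-Information Ceiling on a Credal Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a single probability measure, a funder who commissions only studies that are worth their cost spends, on average, at most the expected value of perfect information. We ask whether such a ceiling survives when each study is appraised on an updated credal set. Let every study cost $\tau$, and accept it when the upper endpoint of its value-of-information envelope reaches $\tau$. For nondegenerate finitely generated credal sets on any parameter space, we prove that the largest expected spending is bounded, of exact order $1/\tau$, or infinite, and we characterize each case. If the best strategy is almost surely unique, the bounded case occurs only for a single measure. Cheaper studies therefore permit larger bills. Our general upper bound is sharp up to a universal constant. The $\Gamma$-maximin value has the same defect whenever hedging can become useful. For two states and two strategies, we compute the leading constant for both appraisals. Finally, we show that taking the envelope of the *cumulative* value restores a ceiling.

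## 1. Introduction

Research is often bought in stages. A funder appraises a study, pays for it, updates the decision model, and appraises the next study. Value-of-information (VOI) analysis supplies the usual test: the expected value of sample information (EVSI) should cover the cost [2, 3]. Under one probability measure, this test carries a budget guarantee. The values of successive studies add up, so the expected total payment cannot exceed the expected value of perfect information (EVPI), however the research is divided.

Iskandar [1] considers evidence that determines only a credal set and distinguishes two quantities. The *fixed-measure envelope* is the range of the classical VOI over the set. The *rule-specific value* is the gain to someone who acts by a stated rule, such as $\Gamma$-maximin [4]. Both are defined for one study. That paper also observes that the upper endpoint of the envelope may be attained at a mixture of generators, strictly above the value of every generator.

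We ask what these quantities add up to over a sequence of studies. The answer turns on those interior mixtures. A weak study is worth most to a measure under which two strategies tie. A single measure soon moves away from a tie, but a convex credal set can supply a new tied mixture after each observation. When only the generators are consulted, spending stays bounded as the study cost $\tau$ falls, provided the generators have finite divergence from the reference measure. When their convex hull is consulted, spending can grow like $1/\tau$. This holds although the two families have identical lower and upper expectations.

Several lines of work are relevant. Maximin agents may pay to avoid information [5, 6], whereas our concern is overpayment. The closest result is that of Auster, Che and Mierendorff [7], who show in a two-state Wald problem that a forward-looking maximin agent may experiment for longer than a Bayesian. The special role of ties for small amounts of information is known from [8]. One-study values under ambiguity are examined in [9, 10], and an information seller with unbounded revenue appears in a different model in [11]. Mathematically, our growth rate is related to the maximal variation of martingales [12, 13]. In particular, the use of Pinsker's inequality below follows Neyman [13]. His bound involves the entropy of the state, whereas ours does not depend on the size of the parameter space. To our knowledge, the spending question has not previously been studied for credal sets.

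Section 2 defines research programmes and the tests applied to them. Section 3 contains the bounds, the classification and the exact constants. Section 4 gives a test that restores the ceiling, and Section 5 works through an example. Two supporting martingale estimates are proved in Appendix A.

## 2. Sequential value of information on a credal set

### 2.1. The ceiling under a single measure

Let $\Theta$ be a measurable space and $\mathcal A$ a set of $m\ge2$ strategies with measurable net benefits $|\mathrm{NB}_a|\le B$. Write $M=\max_a\mathrm{NB}_a$, and let $a^*(\theta)$ be the first strategy attaining this maximum. A *study* $d$ has finitely many outcomes, with likelihoods $L_d(y\mid\theta)$. Put

$$
g(P)=\max_a\mathbb E_P\mathrm{NB}_a,\qquad 
W_d(P)=\sum_y\max_a\mathbb E_P[L_d(y\mid\theta)\mathrm{NB}_a].
$$

Then $\mathrm{EVSI}(P;d)=W_d(P)-g(P)$ and $\mathrm{EVPI}(P)=\mathbb E_PM-g(P)$.

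A *programme* specifies, after every finite history of outcomes, either the next study or a decision to stop. Outcomes are conditionally independent given $\theta$ and the chosen studies. Let $N\le\infty$ be the number of studies, $\mathcal F_t$ the history after $t$ of them, and $P_t$ the posterior from $P$. Set $e_t(P)=\mathrm{EVSI}(P_{t-1};d_t)$, with value zero if the programme has stopped or the history is $P$-null. Since

$$
\mathbb E_P[g(P_t)\mid\mathcal F_{t-1}]=g(P_{t-1})+e_t(P),
$$

telescoping gives

$$
\mathbb E_P\sum_te_t(P)\le\mathrm{EVPI}(P),\qquad 
\mathbb E_P\Big[\sum_{s>t}e_s(P)\,\Big|\,\mathcal F_t\Big]\le2B. \tag{1}
$$

### 2.2. Commissioning tests on a credal set

Let $\mathcal P=\operatorname{conv}\{G_1,\dots,G_K\}$, and fix a reference measure $P_0\in\mathcal P$. Spending is averaged under $P_0$, with expectation $\mathbb E_0$.

A history with likelihood function $\ell(\theta)$ turns $P$ into $P^\ell=\ell P/\mathbb E_P\ell$. Measures with $\mathbb E_P\ell=0$ are discarded. The updated set $\mathcal P^\ell$ is the convex hull of the updated generators. On the current set, a study has four appraisals:

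$$
\begin{aligned}
T^{\rm low}&=\min_P\mathrm{EVSI}(P;d), &\qquad T^{\rm gen}&=\max_k\mathrm{EVSI}(G_k;d),\\
T^{\rm up}&=\max_P\mathrm{EVSI}(P;d), & T^{\rm LE}&=\min_PW_d(P)-\min_Pg(P).
\end{aligned}
$$

The endpoints of the envelope are $T^{\rm low}$ and $T^{\rm up}$. By the minimax theorem, $T^{\rm LE}$ is the $\Gamma$-maximin (lower-expectation) value of the study when randomization is allowed. Remark 2 treats deterministic policies. Evaluating at a minimizer of $W_d$, and then at a minimizer of $g$, gives

$$
T^{\rm low}\le T^{\rm LE}\le T^{\rm up}. \tag{2}
$$

Every study costs $\tau>0$. A programme *passes* the test $T^\bullet$ if $T^\bullet\ge\tau$ at every history of positive $P_0$-probability at which it continues. In the terms of [1], $T^{\rm up}\ge\tau$ says that the study is not robustly rejected. Our object is the *largest expected spending*

$$
S^\bullet(\tau)=\sup\{\tau\,\mathbb E_0N:\ \text{the programme passes }T^\bullet\}.
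$$

### 2.3. Divergence, stability and the action–measure gap

The size of the credal set enters through

$$
H=\sum_{k=1}^K\bigl(1+\mathrm{KL}(P_0\|G_k)\bigr).
$$

If $H<\infty$, no generator is discarded at a history of positive $P_0$-probability.

We call $\mathcal P$ *stable* if, for every measurable $\ell:\Theta\to(0,1]$, one strategy is optimal under all measures in $\mathcal P^\ell$. This is the common-action condition of [1, Proposition 2(b)], required after every such update.

The *action–measure gap* of a credal set is $\min_Pg(P)-\max_a\min_P\mathbb E_P\mathrm{NB}_a$. It is the amount that a maximin agent gains by randomizing.

The model is *nondegenerate* if $\eta=\min_k\mathrm{EVPI}(G_k)>0$ and no two strategies have almost surely equal net benefits under a generator. Since EVPI is concave, $\eta$ is the lower endpoint of the EVPI envelope [1, Theorem 1]. For $m=2$, the first condition implies the second.

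## 3. Structural theory of research spending

### 3.1. General bounds and their sharpness

The first result separates the generators from their convex hull.

**Theorem 1 (Bounds on spending).**

**(a)** (Lower endpoint and generators.) For all $\tau$, $S^{\rm low}(\tau)\le\mathrm{EVPI}(P_0)$ and $S^{\rm gen}(\tau)\le4BH$.

**(b)** (Convex hull.) For all $\tau$,
$$S^{\rm LE}(\tau)\le S^{\rm up}(\tau)\le 6mB^2H/\tau.$$

**(c)** (Sharpness.) For all integers $n\ge m\ge2$ and $D\ge1$, there is a model with $m$ strategies, $K=n+m$ generators and $KD/3\le H\le4KD$ in which
$$S^{\rm up}(\tau)\ge mB^2H/(30000\,\tau)\qquad\text{for all }\tau\le B/50.$$

*Proof.* (a) Under the lower test, $\tau N\le\sum_te_t(P_0)$, and (1) applies. Under the generator test, $\tau N\le\sum_k\sum_te_t(G_k)$. By (1) and Lemma A.1, the $k$th sum has $P_0$-expectation at most $4B(1+\mathrm{KL}(P_0\|G_k))$.

(b) The first inequality follows from (2). For the second, assume $H<\infty$ and fix a history. Let $q_k$ and $q_0$ be the predictive laws of the next outcome under the updated $G_k$ and $P_0$. Let $\mu_{k,a}$ and $\mu'_{k,a}(y)$ be the posterior means of $\mathrm{NB}_a$ under $G_k$, before and after outcome $y$. Put

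$$
v_k=\sum_a\sum_yq_k(y)\bigl(\mu'_{k,a}(y)-\mu_{k,a}\bigr)^2,\qquad \kappa_k=\mathrm{KL}(q_0\|q_k).
$$

For a mixture $R$ of the current generators with weights $w_k$,

$$
W_d(R)=\sum_y\max_a\sum_kw_k\,q_k(y)\mu'_{k,a}(y).
$$

Write $q_k\mu'=q_k(\mu'-\mu)+(q_k-q_0)\mu+q_0\mu$ and take the maximum over $a$ separately in the three terms. The last term contributes exactly $g(R)$. The Cauchy–Schwarz and Pinsker inequalities bound the others, giving

$$
\mathrm{EVSI}(R;d)\le\sum_kw_k\bigl(\sqrt{v_k}+B\sqrt{2\kappa_k}\bigr).
$$

Every accepted study therefore satisfies $\tau^2\le\sum_k(2v_k+4B^2\kappa_k)$.

Under $G_k$, each $\mu_{k,a}$ is a martingale bounded by $B$. Hence the conditional expected sum of all future $v_k$ is at most $mB^2$. Lemma A.1 bounds the $P_0$-expected sum of the $v_k$ by $2mB^2(1+\mathrm{KL}(P_0\|G_k))$. By the chain rule and data processing, the $P_0$-expected sum of the $\kappa_k$ is at most $\mathrm{KL}(P_0\|G_k)$. Thus $\tau^2\mathbb E_0N\le(4m+4)B^2H\le6mB^2H$.

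(c) Let $\theta=(J,x)$. The label $J$ is either a strategy or a pair $(k,i)$ with $k\le n$ and $i\le D$. The vector $x$ consists of signs $x_{k,i,a}$. Under every generator, these signs are uniform, mutually independent, and independent of $J$. Set

$$
\mathrm{NB}_a=\begin{cases}Bx_{k,i,a},&J=(k,i),\\ B,&J=a,\\ -B,&J\in\mathcal A\setminus\{a\}.\end{cases}
$$

Under $P_0$, the label is uniform on $\mathcal A$. The generators are as follows.

- For $a\in\mathcal A$, the generator $F_a$ sets $J=a$ with probability $1/2$ and otherwise follows $P_0$.
- For $k\le n$, the generator $G_k$ sets $J=(k,i)$ with probability $2^{-i}$, for $i\le D$, and follows $P_0$ with the remaining probability $2^{-D}$.

Then $P_0$ is the average of the $F_a$. Also $\mathrm{KL}(P_0\|F_a)\le\log2$ and $\mathrm{KL}(P_0\|G_k)=D\log2$, so $KD/3\le H\le4nD$.

Put $\delta=43\tau/B$ and visit the triples $(k,i,a)$ in lexicographic order. At each triple, repeat a study that reads $\xi=x_{k,i,a}$ correctly with probability $(1+\delta)/2$. Move on when the posterior mean $\mu$ of $\xi$ leaves $[-1/2,1/2]$. If $i\ge2$, the study also reports whether $J=(k,i-1)$. Under $P_0$ the answer is always no.

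Throughout, the signs remain independent of each other and of $J$, with the same law under all generators. The law of $J$ under each $F_a$ is unchanged, and the current $G_k$ gives $J=(k,i)$ probability at least $1/4$.

Fix $b\ne a$ and consider the mixtures $\frac14G_k+\frac34((1-s)F_a+sF_b)$ of current generators. Strategy $a$ is uniquely optimal at $s=0$, where it leads by at least $\frac34B-\frac12B$. Likewise $b$ is uniquely optimal at $s=1$. So at some intermediate mixture $R$, strategy $a$ ties for best with some $b'\ne a$. Put $\Delta=\mathrm{NB}_a-\mathrm{NB}_{b'}$, so that $\mathbb E_R\Delta=0$. Choosing between these two strategies on the basis of the reading gives

$$
\mathrm{EVSI}(R;d)\ge\tfrac\delta2\,|\mathbb E_R[\xi\Delta]|
=\tfrac\delta2\,B(1-\mu^2)\,R\{J=(k,i)\}\ge\tfrac{3}{128}\delta B\ge\tau.
$$

Under $P_0$, the mean $\mu$ is a martingale started at zero. Its increments have conditional variance $\delta^2(1-\mu^2)^2/(1-\delta^2\mu^2)\le\delta^2$. Each triple therefore takes at least $1/(4\delta^2)$ studies on average. Hence $\mathbb E_0N\ge nDm/(4\delta^2)\ge mH/(16\delta^2)$, and $16\cdot43^2<30000$. ∎

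### 3.2. Three regimes

Theorem 1(c) concerns specially built models. The next result shows that unbounded spending is the normal situation.

**Theorem 2 (Classification).** Let the model be nondegenerate.

**(a)** (Infinite spending.) If $H=\infty$, then $S^{\rm gen}(\tau)=S^{\rm up}(\tau)=\infty$ for all $\tau\le\eta/8$.

**(b)** (Bounded spending.) If $H<\infty$ and $\mathcal P$ is stable, then $S^{\rm up}(\tau)=S^{\rm gen}(\tau)\le4BH$ for all $\tau$.

**(c)** (Reciprocal growth.) If $\mathcal P$ is not stable, then $\liminf_{\tau\downarrow0}\tau S^{\rm up}(\tau)>0$. If also $H<\infty$, then $S^{\rm up}(\tau)$ has exact order $1/\tau$.

**(d)** ($\Gamma$-maximin.) If $\mathcal P^\ell$ has a positive action–measure gap for some measurable $\ell:\Theta\to(0,1]$, then the conclusions of (c) hold for $S^{\rm LE}$.

*Proof.* (a) Take a generator $G$ with $\mathrm{KL}(P_0\|G)=\infty$. Let $\rho$ be the $P_0$-density of its absolutely continuous part. Set $\rho=\infty$ on a $P_0$-null set carrying its singular part. For $j\ge1$, put

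$$
A_j=\{\rho\le2^{-j}\eta/(2B)\},
$$

and note that $\eta\le2B$. Since $\mathbb E_0[-\log\rho]=\infty$, we have $\sum_jP_0(A_j)=\infty$.

Study $j$ returns a blank if $\theta\in A_j$. Otherwise it returns a blank or $a^*(\theta)$, with probability $1/2$ each. The programme continues as long as it sees blanks. The sets $A_j$ decrease, so $\mathbb E_0N\ge\sum_jP_0(A_j)=\infty$.

The likelihood $\ell_j$ of $j$ blanks satisfies $1\le2^j\ell_j\le\max\{1,1/\rho\}$. Thus $\mathbb E_G[2^j\ell_j]\le2$, and $G^{\ell_j}\ge G/2$ as measures for all $j\ge0$. Before study $j$, let $a$ be optimal under $G^{\ell_{j-1}}$. Playing $a$ after a blank, and the reported strategy otherwise, gains at least

$$
\tfrac14\mathbb E_G[(M-\mathrm{NB}_a)1_{A_j^c}]\ge\tfrac14\bigl(\eta-2B\,G(A_j)\bigr)\ge\eta/8.
$$

So the programme passes the generator test, and hence the upper test.

(b) Stability extends to the likelihood $\ell$ of any history of positive $P_0$-probability. To see this, apply it to $(\ell+\varepsilon)/(1+\varepsilon)$ and let $\varepsilon\downarrow0$, using that $\mathcal A$ is finite. Therefore $g$ is affine on every current set. As $W_d$ is convex, $T^{\rm up}=T^{\rm gen}$, and Theorem 1(a) applies.

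(c), (d) The upper bounds are Theorem 1(b). For the lower bounds, let $\ell$ witness the hypothesis. We first move to $\mathcal P^\ell$ and then repeat one weak study.

The first study reports $a^*(\theta)$ with probability $1/2$. Otherwise it reports success with probability $\ell(\theta)$ and failure with probability $1-\ell(\theta)$. It has $T^{\rm low}\ge\eta/2$, so by (2) it passes both tests for small $\tau$. Continue only after success. This has probability $\mathbb E_0\ell/2>0$ and leads to $\mathcal P^\ell$.

By continuity and nondegeneracy, there are $\varepsilon,s>0$, and in case (d) also $\gamma>0$, with the following properties whenever $\sup_\theta|\log(\ell'/\ell)|\le\varepsilon$:

- $\mathbb E_P(\mathrm{NB}_a-\mathrm{NB}_b)^2\ge s$ for all $a\ne b$ and $P\in\mathcal P^{\ell'}$.
- In case (c), $\mathcal P^{\ell'}$ has no common optimal strategy.
- In case (d), $\mathcal P^{\ell'}$ has action–measure gap at least $\gamma$.

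Put $u_a=\mathrm{NB}_a-m^{-1}\sum_b\mathrm{NB}_b$. For $\delta\le1/(4B)$, the weak study has outcome $Y\in\mathcal A$, with likelihood $(1+\delta u_y(\theta))/m$. Given a mixed strategy $\pi$, draw $a$ and $b$ independently from $\pi$. Play $b$ if $Y=b$, and play $a$ otherwise. In state $\theta$, this policy has expected net benefit

$$
\sum_a\pi_a\mathrm{NB}_a+\frac\delta m\sum_{a<b}\pi_a\pi_b(\mathrm{NB}_a-\mathrm{NB}_b)^2. \tag{3}
$$

In case (c), the closed sets $\{P:a\text{ is optimal}\}$ cover the connected set $\mathcal P^{\ell'}$, and none is the whole set. Two of them therefore meet. Applying (3) at a common point, with $\pi$ uniform on the two strategies, gives $T^{\rm up}\ge\delta s/(4m)$.

In case (d), let $\pi$ be a maximin mixture. Replacing it by its most probable strategy loses at most $2B(1-\max_a\pi_a)$. Hence

$$
\sum_{a<b}\pi_a\pi_b\ge\tfrac12(1-\max_a\pi_a)\ge\gamma/(4B),
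$$

and (3) gives $T^{\rm LE}\ge\delta s\gamma/(4Bm)$. In either case the study passes with $\delta=C\tau$, for a constant $C$.

Repeat it while $\sup_\theta|\Lambda_t(\theta)|\le\varepsilon$, where $\Lambda_t=\sum_{i\le t}\log(1+\delta u_{Y_i})$. Let $n_a(t)$ count the outcomes equal to $a$. Given the true state, $n_a(t)-t/m$ has independent increments with mean at most $B\delta$ in absolute value and variance at most one. Fix $c>0$. By Kolmogorov's inequality, with probability at least $1/2$,

$$
\delta|n_a(t)-t/m|\le Bc+\sqrt{2mc}\qquad\text{for all }a\text{ and all }t\le c/\delta^2.
$$

We have $\sum_au_a=0$, $|u_a|\le2B$, and $|\log(1+x)-x|\le x^2$ for $|x|\le1/2$. On the above event it follows that

$$
\sup_\theta|\Lambda_t(\theta)|\le2Bm\bigl(Bc+\sqrt{2mc}\bigr)+4B^2c.
$$

This is at most $\varepsilon$ for a small $c$ that does not depend on $\tau$. Thus $\mathbb E_0N\ge\frac14\mathbb E_0\ell\,\lfloor c/(C\tau)^2\rfloor$. ∎

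The bounded regime contains very few imprecise models.

**Proposition 1 (Stability is precision).** Suppose that $\eta>0$ and that the best strategy is almost surely unique under every generator. Then $\mathcal P$ is stable if and only if it is a single measure.

*Proof.* A single measure is stable. Otherwise choose distinct $P,Q\in\mathcal P$. By moving both into the interior of their segment, we may assume that $\rho=dP/dQ\in[1/2,2]$.

Consider the support points of the $Q$-law of $(\rho,(\mathrm{NB}_a)_a)$ at which the best strategy is unique. They have full measure. They show at least two values of $\rho$, and at least two best strategies because $\mathrm{EVPI}(Q)>0$. Hence two of them, $(\rho',x')$ and $(\rho'',x'')$, differ in both respects.

The convex function $t\mapsto\max_a(x'_a+tx''_a)$ then has a kink at some $t_*>0$. Let $\ell$ be constant on the preimage of a small neighborhood of each point, and zero elsewhere. Choose the constants so that the $Q^\ell$-odds of the second neighborhood against the first equal $t_*\sqrt{\rho'/\rho''}$. As the neighborhoods shrink, the $P^\ell$-odds tend to $t_*\sqrt{\rho''/\rho'}$, on the other side of the kink.

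In the limit, no strategy is optimal for both measures. This is an open condition. It therefore holds for small neighborhoods, and it persists when a small positive constant is added to $\ell$. ∎

**Remark 1 (Probability boxes).** The proof of Theorem 2(a) uses only one admissible measure with positive EVPI and infinite divergence from $P_0$. It therefore applies to credal sets that are not finitely generated. For example, suppose $P_0$ is continuous and a probability box contains a discrete measure with positive EVPI. Then expected spending under the upper test is infinite for small $\tau$.

**Remark 2 (Deterministic policies).** The convention in [1] excludes randomization, and this makes matters worse. Suppose the current set has action–measure gap $\gamma>0$. An uninformative study that reports a draw from the maximin mixture has rule-specific value $\gamma$, by Raiffa's hedging argument [14]. It leaves the set unchanged, so it can be bought forever at any cost $\tau\le\gamma$. Theorem 2(d) shows that allowing free randomization does not restore a ceiling.

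### 3.3. Exact constants for two states

Let $\Theta=\{0,1\}$ and $\mathcal A=\{-,+\}$, and identify a measure with its probability $q$ of state 1. Suppose the strategies tie at $q_*\in(0,1)$, so that

$$
\mathbb E_q\mathrm{NB}_\pm=g_*+s_\pm(q-q_*),\qquad s_-<s_+.
$$

Let $\mathcal P=[q_1,q_2]$ with $0<q_1<q_2<1$, and let $p_0\in\mathcal P$ be the reference measure.

Updating multiplies all odds $o(q)=q/(1-q)$ by a common factor. The tie is therefore admissible exactly when the reference posterior $p$ lies in $[p_1,p_2]$, where

$$
o(p_1)=o(p_0)o(q_*)/o(q_2),\qquad o(p_2)=o(p_0)o(q_*)/o(q_1).
$$

Define

$$
v(p)=\frac{q_*(1-q_*)}{p(1-p)},\qquad 
I=2\int_{p_1}^{p_2}\min\{p_0,x\}\,(1-\max\{p_0,x\})\,v(x)^2\,dx.
$$

**Theorem 3 (Leading constants).** In this model,

$$
\lim_{\tau\downarrow0}\tau S^{\rm up}(\tau)=\Bigl(\frac{s_+-s_-}2\Bigr)^2I,\qquad
\lim_{\tau\downarrow0}\tau S^{\rm LE}(\tau)=\max\{0,-s_-s_+\}\,I.
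$$

When the slopes have opposite signs, the envelope thus sees the arithmetic mean of their absolute values, and the maximin rule sees the geometric mean.

*Proof.* If $s_-s_+\ge0$, then $g$ is monotone and is minimized at a generator. Hence $T^{\rm LE}\le T^{\rm gen}$, and the second limit is zero by Theorem 1(a). For the maximin test we may therefore assume $s_-<0<s_+$.

Put $h=(s_+-s_-)/2$ and $\bar s=(s_++s_-)/2$. Let $\lambda=h$ for the upper test, and $\lambda=\sqrt{h^2-\bar s^2}$ for the maximin test. We must show that the limit is $\lambda^2I$.

Let $X$ be the change that a study causes in the reference posterior $p$. Expectations of $X$ are taken under the reference predictive law, so $\mathbb EX=0$. Relative to that law, the likelihoods of the two states are $1+X/p$ and $1-X/(1-p)$. Substitution gives, for $z=q-q_*$,

$$
W_d(q)=g_*+\bar sz+h\,\mathbb E|z+\beta X|,\qquad 
\beta=(1-q_*)\frac qp+q_*\frac{1-q}{1-p}. \tag{4}
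$$

The factor $\beta$ is uniformly bounded over admissible $q$, and it equals $v(p)$ at $q=q_*$.

For bounded measurable $f\ge0$, define

$$
U_f(p)=2\int_0^1\min\{p,x\}(1-\max\{p,x\})f(x)\,dx.
$$

Then $U_f\ge0$, $U_f(0)=U_f(1)=0$ and $U_f''=-2f$. A study reduces the expectation of $U_f$ by

$$
\partial=U_f(p)-\mathbb EU_f(p+X)=\mathbb E\Big[X^2\int_0^12(1-r)f(p+rX)\,dr\Big]. \tag{5}
$$

*Upper bound.* Let $f$ be continuous and positive on $[0,1]$. Require $f\ge\lambda^2v^2$ on $[p_1,p_2]$, and $f\ge h^2v^2$ on a neighborhood $O$ of $\{p_1,p_2\}$. We claim that every accepted study has $\partial\ge(1-o(1))\tau^2$, uniformly as $\tau\downarrow0$.

Since $\partial\ge(\min f)\mathbb EX^2$, we may assume $\mathbb EX^2\le\tau^2/\min f$. The inequality $|z+x|\le(z^2+(z+x)^2)/(2|z|)$ and (4) give

$$
\mathrm{EVSI}(q;d)\le h\beta^2\,\mathbb EX^2/(2|z|).
$$

By (2), some admissible $q$ has EVSI at least $\tau$. This $q$ must have $z=O(\tau)$, so $p$ is within $O(\tau)$ of $[p_1,p_2]$.

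Put $\sigma^2=\mathbb E[X^21_{\{|X|\le\sqrt\tau\}}]=O(\tau^2)$. Truncating $X$ at $\sqrt\tau$ and recentering changes it by at most $2\mathbb EX^2/\sqrt\tau=O(\tau^{3/2})$ in mean absolute value. For $z=O(\tau)$ we also have $\beta=v(p)+O(\tau)$. Cauchy–Schwarz then gives

$$
\mathbb E|z+\beta X|\le\sqrt{z^2+v(p)^2\sigma^2}+O(\tau^{3/2}). \tag{6}
$$

Thus $\tau\le T^{\rm up}\le hv(p)\sigma+O(\tau^{3/2})$.

For the maximin test with $p\notin O$, more is true. All $q$ within $O(\tau)$ of $q_*$ are admissible, and $\min g=g_*$. Taking $z=-\bar sv(p)\sigma/\lambda$ in (4) and (6) yields $\tau\le T^{\rm LE}\le\lambda v(p)\sigma+O(\tau^{3/2})$.

In every case, $\tau\le\sqrt{f(p)}\,\sigma+O(\tau^{3/2})$. By (5) and uniform continuity, $\partial\ge(1-o(1))f(p)\sigma^2$, which proves the claim. Summing over the programme gives $(1-o(1))\tau^2\mathbb E_0N\le U_f(p_0)$. The infimum of $U_f(p_0)$ over the permitted $f$ is $\lambda^2I$.

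*Lower bound.* Fix a small $\varepsilon>0$ and take $f=\lambda^2v^21_{[p_1+\varepsilon,\,p_2-\varepsilon]}$. Put $\pi=1/2$ for the upper test and $\pi=-s_-/(2h)$ for the maximin test. In both cases $4h^2\pi(1-\pi)=\lambda^2$.

While $p\in[p_1,p_2]$, use the binary study with

$$
L(+\mid\theta)=\pi+\frac{\tau}{\mathrm{NB}_+(\theta)-\mathrm{NB}_-(\theta)}.
$$

In both states, following its outcome earns exactly $\tau$ more than playing $+$ with probability $\pi$. That mixture earns $g_*$ at $q_*$, and in the maximin case it earns $g_*$ at every $q$. So the study passes the relevant test.

The two likelihoods of $+$ differ by $\tau/(2hq_*(1-q_*))$. Hence $X=O(\tau)$ and $v(p)^2\mathbb EX^2=(1+o(1))\tau^2/\lambda^2$. By (5), $\partial\le(1+o(1))\tau^2$.

If $0<p<p_1$, use a *return study*. It reveals $\theta$ with probability $C\tau$, and otherwise splits $p$ between $0$ and $p_1+\varepsilon$, preserving its mean. If $p_2<p<1$, use $p_2-\varepsilon$ and $1$ instead. Stop when $p\in\{0,1\}$.

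Until stopping, $p$ stays in a fixed compact subset of $(0,1)$, so the lower EVPI is bounded away from zero. For large $C$, a return study therefore has $T^{\rm low}\ge\tau$. Since $U_f$ is affine on the interval being split, its decrement is $C\tau U_f(p)=O(\tau)$. Its variance $\mathbb EX^2$ is bounded below, while the expected total variance of $p$ is at most $1/4$. The expected number of return studies is thus $O(1)$.

The programme stops almost surely by the upper bound, and $U_f$ vanishes when it stops. Consequently

$$
U_f(p_0)\le(1+o(1))\tau^2\mathbb E_0N+O(\tau).
$$

Let $\tau\downarrow0$, and then $\varepsilon\downarrow0$. ∎

## 4. A cumulative test that restores the ceiling

The upper test allows a different measure to justify each study. A natural repair is to require one measure to justify all the studies so far. That measure may still be chosen after seeing the data, and it may change at every stage.

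**Algorithm 1. Commissioning by the cumulative envelope.**

1. Retain the original credal set and the full history of studies.
2. For a proposed $n$th study, form the cumulative value $\sum_{t\le n}e_t(P)$ under each $P\in\mathcal P$.
3. Accept the study if $\sup_{P\in\mathcal P}\sum_{t\le n}e_t(P)\ge n\tau$.

At the first stage this is exactly the upper test. Write $S^{\rm cum}(\tau)$ for the largest expected spending that it permits.

**Theorem 4 (The cumulative envelope has a ceiling).** There is a universal constant $C$ such that, for every $\tau>0$ and any number of strategies,

$$
S^{\rm cum}(\tau)\le CK^3BH.
$$

For a nondegenerate model, $S^{\rm cum}$ is therefore bounded if and only if $H<\infty$.

*Proof.* If $H=\infty$, the programme of Theorem 2(a) passes the cumulative test, because one generator justifies every study. So assume $H<\infty$. By monotone convergence, we may also assume that $N$ is bounded. Since $\tau N\le\sup_P\sum_te_t(P)$, it suffices to bound the expectation of this supremum.

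Divide the programme into epochs. At the start of an epoch, let $G'_k$ be the current generators, $\bar G$ their average, and $P'_0$ the current reference measure. Give the $G'_k$ equal weights, and let $z_{k,t}$ be their posterior weights during the epoch. The epoch ends when some $z_{k,t}$ falls below $1/(2K)$, or when the programme stops.

Every admissible measure has updated to some mixture $\sum_kw_kG'_k$. Before each study of the epoch, $\sum_kw_kz_{k,t}\ge1/(2K)$. Also $P'_0\le K\bar G$. Lemma A.2 therefore shows that, given the history at its start, an epoch contributes at most $2K\cdot K\cdot C_0KB$ to the expected supremum.

It remains to count the epochs. Let $R_k$ be the ratio of the probabilities that $G'_k$ and $P'_0$ give to the outcomes of an epoch. If the epoch ends with $z_k<1/(2K)$, then some $z_j>1/K$, so $R_k/R_j<1/2$. One of these two ratios lies outside $[2^{-1/2},2^{1/2}]$, and hence

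$$
\sum_k(R_k-1-\log R_k)\ge1/20.
$$

The summands are always nonnegative. Each $R_k$ has conditional $P_0$-mean at most one. The expected sum of $-\log R_k$ over all epochs is the divergence between the two laws of the full history, which is at most $\mathrm{KL}(P_0\|G_k)$. The expected number of epochs is thus at most $1+20\sum_k\mathrm{KL}(P_0\|G_k)\le20H$. ∎

## 5. Worked application

We use the mirror-image payoffs from [1]. There are two states and two strategies, and a strategy earns $1$ if it matches the state and $-1$ otherwise. Take $\mathcal P=[1/3,2/3]$ and $p_0=1/2$. The EVPI envelope is $[2/3,1]$.

Consider one observation that costs $\tau$ and matches the state with probability $(1+\tau)/2$. As long as $1/2$ is admissible, $T^{\rm up}=T^{\rm LE}=\tau$. Repeat the observation until that ceases to hold.

The reference log odds move in steps of size $b=\log\frac{1+\tau}{1-\tau}$. The programme stops when one outcome leads by $j=\lfloor(\log2)/b\rfloor+1$. The gambler's ruin formula and Wald's identity give expected spending $j\tanh(jb/2)$. The whole programme improves the expected net benefit by only $\tanh(jb/2)$.

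| Cost $\tau$ | Lead $j$ | Expected spending | Value of the whole programme |
|---|---|---|---|
| $0.1$ | 4 | 1.52 | 0.38 |
| $0.01$ | 35 | 11.8 | 0.34 |
| $0.001$ | 347 | 115.8 | 0.33 |

No adaptive choice of design is involved. With optimal designs, Theorem 3 gives

$$
S^{\rm up}(\tau)\sim S^{\rm LE}(\tau)\sim\frac{1+2\log2}{4\tau}\approx\frac{0.597}{\tau}.
$$

By contrast, Theorem 1(a) bounds spending under the generator test by $8.5$, for every cost and every programme.

The chemotherapy analysis in [1] has two strategies, a reported lower EVPI of about £84, and generators that prefer different strategies. Provided its net benefits are bounded, these findings are the hypotheses of the lower bound in Theorem 2(c). We have not recomputed that model.

## 6. Discussion

### 6.1. What repeated appraisal changes

For one study, passing from the generators to their convex hull changes the upper value by a finite amount. Over a programme, it can turn bounded spending into spending that diverges as studies become cheaper. The cautious $\Gamma$-maximin rule is exposed for the same reason: when hedging helps, its least favorable measure sits at a tie, where weak information is most valuable.

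Three appraisals remain safe. The lower endpoint keeps the classical EVPI ceiling. The generator test and the cumulative envelope keep a ceiling that does not depend on the study cost, provided $H<\infty$.

### 6.2. Limitations

The tests appraise the next study without anticipating later purchases, so our results do not describe the forward-looking agent of [7]. The quantity $S^\bullet$ is a worst case over programmes, and a restricted menu of designs may cost less. Outside the model of Theorem 3, the condition in Theorem 2(d) is shown only to be sufficient. Joint sharpness of Theorem 1(b) is established for $K\ge2m$. We do not claim that the factor $K^3$ in Theorem 4 is optimal.

### 6.3. Conclusion

On a credal set, the upper EVPI bounds the value of each study but does not bound what a sequence of individually acceptable studies can cost. A funder who uses the envelope repeatedly can recover a budget guarantee by adding the values under each measure first and taking the envelope afterwards.

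## Appendix A. Supporting results

The first lemma combines Khas'minskii's moment argument [15] with the entropy inequality $\mathbb E_PX\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^X$.

**Lemma A.1.** Let $a_t\ge0$ be $\mathcal F_{t-1}$-measurable, with $\mathbb E_G[\sum_{s>t}a_s\mid\mathcal F_t]\le c$ for all $t\ge0$. Then $A=\sum_ta_t$ satisfies

$$
\mathbb E_Ge^{A/(2c)}\le2,\qquad \mathbb E_0A\le2c\bigl(1+\mathrm{KL}(P_0\|G)\bigr).
$$

*Proof.* We have $A^n\le n!\sum_{t_1\le\dots\le t_n}a_{t_1}\cdots a_{t_n}$. Conditioning on $\mathcal F_{t_{n-1}-1}$ bounds the sum over $t_n$ by $c$. Iterating gives $\mathbb E_GA^n\le n!\,c^n$, and summing the exponential series proves the first claim.

The joint laws of $\theta$ and the outcomes under $P_0$ and $G$ share the same sampling kernel, so their divergence is $\mathrm{KL}(P_0\|G)$. The entropy inequality with $X=A/(2c)$ proves the second claim. ∎

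The second lemma adapts the method used to bound suprema of local times [16, 17].

**Lemma A.2.** Let $\bar G$ be the average of $G_1,\dots,G_K$, and let $z_t$ be the vector of their posterior weights, starting from equal weights. For probability vectors $w$, put $P_w=\sum_kw_kG_k$. There is a universal $C_0$ such that every programme of bounded length satisfies

$$
\mathbb E_{\bar G}\sup_w\sum_t\langle w,z_{t-1}\rangle\,e_t(P_w)\le C_0KB.
$$

*Proof.* Scale so that $B=1$, and take all expectations under $\bar G$. Put $\rho_k=K^{-1}dG_k/d\bar G$, so that $\sum_k\rho_k=1$. For $w\in[0,1]^K$, define

$$
\Phi_t(w)=\max_a\mathbb E[\langle w,\rho\rangle\mathrm{NB}_a\mid\mathcal F_t].
$$

This is a submartingale bounded by one, and $|\Phi_t(w)-\Phi_t(w')|\le\|w-w'\|_\infty$. Let

$$
A(w)=\sum_t\bigl(\mathbb E[\Phi_t(w)\mid\mathcal F_{t-1}]-\Phi_{t-1}(w)\bigr)
$$

be its total predictable increase. It is continuous in $w$, and $A(0)=0$. For probability vectors $w$, we have $\Phi_t(w)=\langle w,z_t\rangle\,g((P_w)_t)$, so $A(w)$ is the sum in the statement.

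Fix $w,w'$ with $\|w-w'\|_\infty\le\varepsilon\le1$. Write $Z_t=\Phi_t(w)-\Phi_t(w')$, and let $b_t=\mathbb E[Z_t\mid\mathcal F_{t-1}]-Z_{t-1}$. The martingale with increments $Z_t-Z_{t-1}-b_t$ has increments bounded by $2\varepsilon$. Call its terminal value $\Xi$. Then

$$
|A(w)-A(w')|\le2\varepsilon+|\Xi|.
$$

The conditional variance of its $t$th increment is at most

$$
\mathbb E[Z_t^2\mid\mathcal F_{t-1}]-Z_{t-1}^2+2\varepsilon|b_t|.
$$

Each $b_t$ is a difference of two nonnegative predictable increments, whose future sums each have conditional mean at most two. So the conditional expected sum of all future variances is at most $\varepsilon^2+8\varepsilon\le9\varepsilon$. By Lemma A.1, the total conditional variance $V$ satisfies $\mathbb Ee^{V/(18\varepsilon)}\le2$.

Take $\lambda=\pm(18\varepsilon)^{-1/2}$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{\lambda\Xi-\lambda^2V}\le1$. By Cauchy–Schwarz, $\mathbb Ee^{\lambda\Xi/2}\le\sqrt2$. Hence $\mathbb Ee^{|\Xi|/\sqrt{72\varepsilon}}\le3$. For any $n$ such pairs, Jensen's inequality now gives

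$$
\mathbb E\max|A(w)-A(w')|\le2\varepsilon+\sqrt{72\varepsilon}\,\log(3n).
$$

For $j\ge0$, round each coordinate of $w$ down to a multiple of $2^{-j}$ to obtain $w^{(j)}$, and set $w^{(-1)}=0$. At level $j$ there are at most $2^{(j+1)K}$ pairs $(w^{(j)},w^{(j-1)})$, each at distance at most $2^{-j}$. Telescoping yields

$$
\mathbb E\sup_wA(w)\le\sum_{j\ge0}\Bigl[2^{1-j}+\sqrt{72}\;2^{-j/2}\bigl(\log3+(j+1)K\log2\bigr)\Bigr]\le C_0K.\qquad∎
$$
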